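# A short proof of the classification of periodic SHORT MAIN states in a slow-fast model of auditory streaming

Claude

*Autonomous unpublished manuscript*

## Abstract

Ferrario and Rankin modelled auditory streaming by two periodically forced populations with fast mutual excitation and slow delayed inhibition. Their main theorem concerns the singular limit with Heaviside gain, for a delay longer than a tone and shorter than the gap between tones. It lists the states of the forcing period whose activity fills whole tones and stops between them (SHORT MAIN states), with their existence conditions. We give a short, self-contained proof under the same assumptions. A periodic state that is silent between tones is determined by four bits, and a single comparison of input with inhibition leaves six possibilities up to symmetry. The nine states of the theorem are then read off at the tone onsets. The multistability theorem and the list of SHORT CONNECT states, originally proved separately, follow in a few lines.

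**Keywords:** auditory streaming; delayed inhibition; singular limit; periodic states

## 1 Introduction

A periodically stimulated neural circuit can lock to its input in many ways. To compare such a circuit with experiments, one needs a list of the locked responses and of the parameters that support each. These lists are often compiled by testing candidates one at a time. We show that for a model of auditory streaming the candidates can be treated together.

### 1.1 Auditory streaming and the two-unit model

Listeners hear an alternating sequence of tones ABAB… either as one stream or as two, depending on the presentation rate and the pitch difference [1]. Ferrario and Rankin [2] reproduced this dependence with two firing rate units of Wilson–Cowan type [3], identifying each percept by the tones to which the units respond.

Their central result is [2, Theorem 9], together with its table of existence conditions. It assumes the singular limit and a delay between the tone duration and the gap duration. It represents each periodic SHORT MAIN state by a binary matrix, characterizes the matrices that occur, and gives necessary and sufficient inequalities for each. This is Theorem 4 below. Numbered references to [2] follow its arXiv version.

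### 1.2 Existing analyses of the model

The proof in [2] classifies the dynamics in one tone and derives four logical constraints linking consecutive tones. It then enumerates the matrices obeying these constraints and obtains the inequalities separately for each of nine matrices. One of the nine derivations is written out. Multistability and states with late activation are handled by further case analyses in the supplement.

A sequel [4] treats states of longer period. Alawfi, Darki and Sieber [5] study a smooth version of the model by numerical continuation. We know of no other proof of the classification.

### 1.3 Theoretical framework

Building singular solutions from slow segments and fast jumps is standard for synaptically coupled networks [6, 7], and so is the reduction of such networks to discrete dynamics [8]. From [2] we take the model, the terminology and the matrix notation. We also take two ideas, both reproved here: delayed inhibition decays throughout a tone, and its size is fixed by the last tone to which the inhibiting unit responded.

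The new step is to solve first at the *ends* of the tones, where a dichotomy appears. If the stronger input overcomes the inhibition left by the preceding tone, each unit responds to its own tone. If it does not, then one unit is always silent or one tone evokes no response.

### 1.4 Outline

Section 2 defines the model and its singular limit, and Section 3 describes the fast jumps. Section 4 reduces periodic SHORT states to four binary equations. Section 5 solves these equations and proves the main theorem and two corollaries. Section 6, which the main theorem does not need, applies the same argument to short delays and strong inputs.

## 2 The mathematical model

Throughout, $\{X,Y\}=\{A,B\}$, and $Y$ is called the partner of $X$. The model is

$$
\begin{aligned}
\tau\dot u_X(t)&=-u_X(t)+H\big(au_Y(t)-bs_Y(t-D)+i_X(t)\big),\\
\dot s_X(t)&=H(u_X(t))\,(1-s_X(t))/\tau-s_X(t)/\tau_i .
\end{aligned}\tag{1}
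$$

Here $a,b\ge0$, $\tau_i>0$ and $0<\theta<1$. The gain $H(x)$ equals $1$ for $x\ge\theta$ and $0$ otherwise.

### 2.1 Model inputs

The inputs have period $2TR$. Tone $k\in\{1,2\}$ occupies $[\alpha_k,\alpha_k+TD]$, where $\alpha_k=(k-1)TR$, and $j=3-k$ denotes the other tone. The pair $(i_A,i_B)$ equals $(c,d)$ in tone 1, $(d,c)$ in tone 2, and $(0,0)$ in the gaps. We write $i_X^k$ for the input to $X$ in tone $k$. A unit receives $c$ in its *own* tone and $d$ in its *cross* tone.

**Remark 2.1 (Standing assumptions).** As in [2], we assume

$$
0\le d\le c,\qquad c\ge\theta,\qquad a-b<\theta, \tag{2}
$$

and, except in Section 6,

$$
0<TD<D,\qquad TD+D<TR. \tag{3}
$$

### 2.2 States in the singular limit

The analysis of [2] takes place in the limit $\tau\to0$, whose rules we now make explicit. Call $p_X(t)=i_X(t)-bs_Y(t-D)$ the *drive* of $X$. Freezing the drives gives the fast subsystem

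$$
u_X'=-u_X+H(au_Y+p_X). \tag{4}
$$

A point of $\{0,1\}^2$ *settles* as follows. An equilibrium of (4) stays where it is. Any other point moves to the limit of its orbit, and the step is repeated if that limit is not an equilibrium. Repetition will matter only at a tie $a+p_X=\theta$, where it expresses the convention of [2] that equality counts as activation.

**Definition 2.1 (States).** A *state* is a function $u:\mathbb R\to\{0,1\}^2$, with finitely many jumps in each bounded interval, that obeys two rules.

- **Slow rule.** $s_X(t)=e^{-(t-\ell)/\tau_i}$, where $\ell=\sup\{t'\le t:u_X(t')=1\}$. If there is no such $t'$, then $s_X(t)=0$.
- **Fast rule.** For every $t$, the point $u(t-)$ settles at $u(t)$ under the drives $p(t)$, and $u(t)$ settles at $u(t+)$ under the drives $p(t+)$.

Unit $X$ is ON when $u_X=1$ and OFF otherwise. A state is SHORT if both units are OFF in every gap. A SHORT state is MAIN if units turn ON only at tone onsets, and CONNECT otherwise. *Periodic* always means $2TR$-periodic.

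**Remark 2.2 (Symmetry).** Exchanging the units and shifting time by $TR$ sends each state to a *conjugate* state with the same parameters. Conjugation exchanges the labels $(A,1)\leftrightarrow(B,2)$ and $(A,2)\leftrightarrow(B,1)$.

## 3 Fast dynamics

Only two facts about (4) are needed.

**Lemma 1 (fast jumps).**

1. If $p_X\ge\theta$, every point settles at $u_X=1$, $u_Y=H(a+p_Y)$.
2. Let $p_A,p_B<\theta$. Then $(0,0)$ is an equilibrium. If $a+p_X<\theta$ for some $X$, every point settles there. Otherwise $(1,1)$ is also an equilibrium.

*Proof.* In part 1 the gain of $X$ is identically $1$, so $u_X\to1$. The gain of $Y$ is then eventually $H(a+p_Y)$. At a tie it takes this value at the latest in the repeated step, where $u_X=1$.

In part 2 the equilibria are checked by substitution. If $a+p_X<\theta$, the gain of $X$ is identically $0$. Hence $u_X\to0$, and the gain of $Y$ is eventually $0$. ∎

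## 4 Dynamics during and between the tones

The *pattern* of a periodic SHORT state is the binary matrix $y$ with entries $y_X^k=u_X(\alpha_k+TD)$. Its rows are the units and its columns are the tones. We write it as $y_A^1y_A^2/y_B^1y_B^2$, and say that $X$ *responds* to tone $k$ if $y_X^k=1$.

For $0\le t\le TD$ put

$$
N(t)=e^{-(TR-TD-D+t)/\tau_i},\qquad M(t)=e^{-TR/\tau_i}N(t).
$$

For any binary $2\times2$ matrix $y$ define

$$
\begin{aligned}
\sigma_X^k(t)&=N(t)\,y_X^j+M(t)\,(1-y_X^j)\,y_X^k,\\
q_X^k(t)&=i_X^k-b\,\sigma_Y^k(t),\\
U_X^k(t)&=H\big(q_X^k(t)+aH(q_Y^k(t))\big).
\end{aligned}\tag{5}
$$

**Lemma 2 (reduction to four bits).** Assume (2) and (3). Taking the pattern is a bijection from the periodic SHORT states onto the matrices $y$ that satisfy

- **(E)** $y_X^k=U_X^k(TD)$ for all $X$ and $k$;
- **(O)** $a<\theta+b\max_X\sigma_X^k(TD)$ for each $k$ with $y_A^k=y_B^k=1$.

The state with pattern $y$ has $u_X(\alpha_k+t)=U_X^k(t)$ and $s_X(\alpha_k+t-D)=\sigma_X^k(t)$ for $0\le t\le TD$.

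*Proof.* Take a periodic SHORT state. By (3), the time $\alpha_k+t-D$ lies in the open gap before tone $k$, where both synaptic variables decay. The drives are therefore continuous and nondecreasing during the tone.

The units enter the tone at $(0,0)$ and stay there while both drives are below $\theta$. Once a drive reaches $\theta$, Lemma 1(1) applies for the rest of the tone. In both phases

$$
u_X=H\big(p_X+aH(p_Y)\big).
$$

This expression is nondecreasing in time, so a unit that is ON anywhere in a tone is ON at its end. Before tone $k$, unit $X$ was thus last ON at time $\alpha_k-TR+TD$ if $y_X^j=1$. It was last ON one $TR$ earlier if $y_X^j=0$ and $y_X^k=1$, and otherwise it was never ON. The slow rule now gives $\sigma$. Hence the drives are $q$, the activities are $U$, and (E) holds. In particular, $y$ determines the state.

Just after the tone the drives are $-b\sigma_Y^k(TD)\le0$. By Lemma 1(2), two ON units turn OFF at that moment exactly when the inequality in (O) holds.

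Conversely, let $y$ satisfy (E) and (O). Define a periodic $u$ to be $U$ in the tones and $0$ in the gaps. Each $U_X^k$ is nondecreasing and right-continuous with final value $y_X^k$, so the slow rule again gives $\sigma$ and $q$. By Lemma 1 the fast rule holds in the tones, and also in the gaps, where the drives are at most $0$.

It remains to check the jump just after each tone. This is trivial if no unit is ON, and it follows from (O) if both are. If only $Y$ is ON, then $q_Y^k(TD)\ge\theta$ and $a+q_X^k(TD)<\theta$. The second inequality persists when the input is removed, so Lemma 1(2) gives $(0,0)$. ∎

It is convenient to move the inhibition into the threshold. Put $n=\theta+bN$ and $m=\theta+bM$. The superscripts $-$ and $+$ denote values at $t=0$ and $t=TD$. Then

$$
\theta\le m^+\le m^-\le n^+\le n^-,
$$

with strict inequalities if $b>0$. In these terms (5) says the following.

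> **Threshold rule.** The threshold of a unit in a tone is $n$ if its partner responds to the other tone, $m$ if its partner responds to this tone only, and $\theta$ if its partner never responds. A unit is *triggered* when its input is at least its threshold. It is ON exactly when it is triggered, or when its partner is triggered and $a$ plus its input is at least its threshold.

## 5 $2TR$-periodic states

### 5.1 SHORT states

We now solve (E) and (O).

**Lemma 3 (six patterns).** Assume (2) and (3). Up to conjugation, a periodic SHORT state has one of the following patterns, and each occurs exactly under the stated conditions.

| | Pattern | Conditions |
|---|---|---|
| $P_1$ | $10/01$ | $c\ge n^+,\quad a+d<m^+$ |
| $P_2$ | $11/01$ | $c\ge n^+,\quad m^+\le a+d<n^+$ |
| $P_3$ | $11/11$ | $c\ge n^+,\quad a<n^+\le a+d$ |
| $P_4$ | $10/00$ | $c<n^+,\quad a+d<m^+,\quad d<\theta$ |
| $P_5$ | $11/00$ | $a+c<n^+,\quad d\ge\theta$ |
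| $P_6$ | $10/10$ | $m^+\le c<n^+,\quad a<m^+\le a+d$ |

*Proof.* We apply the threshold rule at $t=TD$.

*Case $c\ge n^+$.* Each unit is triggered in its own tone, whatever $y$ is. So (E) requires $y_A^1=y_B^2=1$. It also requires each of the cross entries $y_A^2,y_B^1$ to equal $1$ exactly when

$$
a+d\ge\begin{cases}n^+&\text{if the other cross entry is }1,\\ m^+&\text{if the other cross entry is }0.\end{cases}\tag{6}
$$

The solutions with zero, one and two cross responses are $P_1$, $P_2$ and $P_3$. For the last two, (O) reads $a<n^+$, which is automatic for $P_2$.

*Case $c<n^+$.* A unit with threshold $n$ cannot be triggered. Thus, if a unit is triggered in one tone, its partner does not respond to the other tone.

Suppose that both tones evoke a response, so that each has a triggered unit. Let $X$ be triggered in tone 1. Then $Y$ does not respond to tone 2, so the unit triggered in tone 2 is again $X$. Therefore $Y$ does not respond to tone 1 either. We conclude that **$y$ has a zero row or a zero column**.

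If a row vanishes, conjugate so that it is the row of $B$. Then $A$ has threshold $\theta$ and receives no excitation, so $y_A^1=1$ and $y_A^2=H(d)$.

- If $d<\theta$, the thresholds of $B$ in tones 1 and 2 are $m$ and $n$. It stays OFF exactly when $a+d<m^+$. This is $P_4$.
- If $d\ge\theta$, both thresholds of $B$ are $n$, and $A$ is triggered in both tones. So $B$ stays OFF exactly when $a+c<n^+$. This is $P_5$.

If no row vanishes, then $y=10/10$ up to conjugation. Both thresholds in tone 2 are $n$, so that tone indeed evokes no response. Both thresholds in tone 1 are $m$. Since $d\le c$, both units respond there exactly when $c\ge m^+$ and $a+d\ge m^+$. Condition (O) reads $a<m^+$. This is $P_6$. ∎

### 5.2 SHORT MAIN states

Let $x_X^k=H(p_X(\alpha_k))$ record whether $X$ is triggered at the onset of tone $k$. The *matrix form* of a periodic SHORT MAIN state is

$$
\rho(u)=[\,V_1\mid V_2\,]=\left[\begin{array}{cc|cc}x_A^1&y_A^1&x_A^2&y_A^2\\ x_B^1&y_B^1&x_B^2&y_B^2\end{array}\right].
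$$

A row $11$ in a block denotes a triggered unit, $01$ a unit recruited by its partner, and $00$ a silent unit.

In [2], the entry $y_X^k$ is defined to be $1$ if $ax_Y^k+p_X(\alpha_k)\ge\theta$, and $0$ if $ax_Y^k+p_X(\alpha_k+TD)<\theta$. By (5) this agrees with our definition, since a MAIN state has $U_X^k(0)=U_X^k(TD)$ and $x_Y^k\le H(q_Y^k(TD))$.

Following [2], call a block *admissible* if $x_A\le y_A$, $x_B\le y_B$, and $x_A=x_B=0$ implies $y_A=y_B=0$. Let $\Omega$ be the set of binary $2\times4$ matrices with admissible blocks that satisfy:

- **(Ω1)** $y_A^1=y_B^2=1\Rightarrow x_A^1=x_B^2$, and $y_A^2=y_B^1=1\Rightarrow x_A^2=x_B^1$.
- **(Ω2)** $y_B^1=y_B^2\Rightarrow x_A^1\ge x_A^2$, and $y_A^1=y_A^2\Rightarrow x_B^2\ge x_B^1$.
- **(Ω3)** If $y_A^2=1$, no entry is smaller than $x_B^1$. If $y_B^1=1$, no entry is smaller than $x_A^2$.
- **(Ω4)** If $y_A^1=y_B^1$ and $y_A^2=y_B^2$, then $x_A^1\ge x_B^1$ and $x_B^2\ge x_A^2$.

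**Theorem 4 (Ferrario and Rankin [2, Theorem 9 and Table 4]).** Consider the singular limit of (1) under (2) and (3).

1. For fixed parameters, $\rho$ is injective on the periodic SHORT MAIN states. The delayed synaptic variables at the onset ($-$) and the end ($+$) of tone $k$ are
$$s_X^{k\pm}=N^\pm y_X^j+M^\pm(1-y_X^j)\,y_X^k .$$
2. A matrix lies in the image of $\rho$ exactly when it or its conjugate appears in Table 1 and the accompanying conditions hold.
3. Fix $\theta,\tau_i,TD,D,TR$, and let $a,b,c,d$ vary subject to (2). The matrices that occur are exactly the nonzero elements of $\Omega$.

**Table 1.** Periodic SHORT MAIN states. The last column is used in the proof of part 3.

| State | Matrix (row $A$ / row $B$) | Conditions | Example $(c,d)$ |
|---|---|---|---|
| $S$ | 11 00 / 00 00 | $c<n^+,\ \ a+d<m^+,\ \ d<\theta$ | $(\theta,0)$ |
| $I$ | 11 11 / 00 00 | $a+c<n^+,\ \ d\ge\theta$ | $(\theta,\theta)$ |
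| $SB$ | 11 00 / 11 00 | $c<n^+,\ \ d\ge m^-,\ \ a<m^+$ | $(m^-,m^-)$ |
| $SD$ | 11 00 / 01 00 | $m^-\le c<n^+,\ \ d<m^-\le a+d,\ \ a<m^+$ | $(m^-,m^--a)$ |
| $AP$ | 11 00 / 00 11 | $c\ge n^-,\ \ a+d<m^+$ | $(n^-,0)$ |
| $AS$ | 11 11 / 00 11 | $c\ge n^-,\ \ d\ge m^-,\ \ a+d<n^+$ | $(n^-,m^-)$ |
| $ASD$ | 11 01 / 00 11 | $c\ge n^-,\ \ d<m^-\le a+d<n^+$ | $(n^-,m^--a)$ |
| $IB$ | 11 11 / 11 11 | $d\ge n^-,\ \ a<n^+$ | $(n^-,n^-)$ |
| $ID$ | 11 01 / 01 11 | $c\ge n^-,\ \ d<n^-\le a+d,\ \ a<n^+$ | $(n^-,n^--a)$ |

*Proof.* Part 1 is contained in Lemma 2.

*Part 2.* A state from Lemma 3 is MAIN exactly when every responding unit is already ON at $t=0$. In $P_4$ and $P_5$ the responding unit has the constant threshold $\theta$, so this is automatic. We obtain $S$ and $I$.

In the other patterns, some unit must be triggered at the onset of tone 1. The units that respond to this tone all have threshold $n$ in $P_1,P_2,P_3$, and threshold $m$ in $P_6$. As $d\le c$, it is necessary that

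$$
c\ge n^-\ \text{ for }P_1,P_2,P_3,\qquad c\ge m^-\ \text{ for }P_6. \tag{7}
$$

Under (7), every response to an own tone is triggered at the onset. Each cross response accompanies such a response. Let $h$ be its threshold, so that $h=m$ in $P_2,P_6$ and $h=n$ in $P_3$. The cross response has row $11$ if $d\ge h^-$, has row $01$ if $d<h^-\le a+d$, and starts after the onset if $a+d<h^-$.

Hence $P_1$ gives $AP$, while $P_2$, $P_3$ and $P_6$ give the pairs $(AS,ASD)$, $(IB,ID)$ and $(SB,SD)$. Adding these inequalities to those of Lemma 3 yields Table 1.

*Part 3.* Take $b>0$ and $0<a<\min\{\theta,\ m^--\theta,\ n^+-m^-\}$. Each example in Table 1 then satisfies (2) and the conditions in its row, so all nine matrices occur.

It remains to compare the table with $\Omega$, which is invariant under conjugation. The admissible blocks are

$$
00/00,\quad 11/00,\quad 00/11,\quad 11/11,\quad 01/11,\quad 11/01 .
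$$

If $y_A^2=y_B^1=1$, then (Ω3) leaves only $IB$ and $ID$, and both lie in $\Omega$. Otherwise conjugate so that $y_B^1=0$. Then (Ω3) and the second halves of (Ω1) and (Ω2) hold, and there are two choices of $V_1$.

- If $V_1=11/00$, then (Ω2) and (Ω4) hold, and (Ω1) excludes only $V_2=11/01$. The other five blocks give $S,I,AP,AS,ASD$.
- If $V_1=00/00$, then (Ω1) holds, (Ω2) excludes only $V_2=11/00$, and (Ω4) excludes only $V_2=11/01$. The other four blocks give the zero matrix and the conjugates of $S,SB,SD$. ∎

**Remark 5.1 (Comparison with the printed statement).** In [2] the image is written as $\Omega$. The zero matrix satisfies (Ω1)–(Ω4) but cannot occur when $c\ge\theta$. It is ruled out in [2, Section 6.1] and is absent from the table there, so part 3 only makes this exception explicit.

Our inequalities are those of [2, Table 4] with the inhibition moved to the other side. For example, $c-bN^-\ge\theta$ becomes $c\ge n^-$. The condition $a<n^+$, also listed there for $AS$ and $ASD$, follows from $a+d<n^+$.

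### 5.3 Multistability and SHORT CONNECT states

Lemma 3 covers all periodic SHORT states, so two further theorems of [2] follow.

**Corollary 5 (multistability; [2, Theorem 10]).** Assume (2) and (3), and identify conjugate states. Among the periodic SHORT MAIN states, $I$ can coexist with $SB$ and with $SD$. No other pair can coexist.

*Proof.* A pattern determines its state. The six regions of Lemma 3 are pairwise disjoint, except for those of $P_5$ and $P_6$. With $a$ and $b$ as in the proof of Theorem 4(3), the examples for $SB$ and $SD$ also satisfy the conditions for $I$. ∎

A CONNECT state is recorded in [2] by three bits for each unit and tone. They say whether the unit is triggered at the onset, ON at the onset, and ON at the end. The last bits form the pattern, so this record determines the state.

**Corollary 6 (SHORT CONNECT states; [2, Theorem 11]).** Assume (2) and (3). Up to conjugation, the periodic SHORT CONNECT states are those of Table 2. Each exists exactly when the conditions for its pattern in Lemma 3 and the further conditions in Table 2 hold.

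**Table 2.** Periodic SHORT CONNECT states.

| State | Matrix | Pattern | Further conditions |
|---|---|---|---|
| $APcAS$ | 111 001 / 000 111 | $P_2$ | $c\ge n^-,\ \ a+d<m^-$ |
| $APcI$ | 111 001 / 001 111 | $P_3$ | $a+d<n^-\le c$ |
| $ScSD$ | 111 000 / 001 000 | $P_6$ | $a+d<m^-\le c$ |
| $ZcAP$ | 001 000 / 000 001 | $P_1$ | $c<n^-$ |
| $ZcAS$ | 001 001 / 000 001 | $P_2$ | $c<n^-,\ \ d<m^-$ |
| $ZcI$ | 001 001 / 001 001 | $P_3$ | $c<n^-$ |
| $ZcS$ | 001 000 / 001 000 | $P_6$ | $c<m^-$ |
| $SDcAS$ | 001 111 / 000 011 | $P_2$ | $c<n^-\le a+c,\ \ d\ge m^-$ |
| $ScAS$ | 001 111 / 000 001 | $P_2$ | $a+c<n^-,\ \ d\ge m^-$ |

*Proof.* These are the cases discarded in the proof of Theorem 4(2). If (7) holds and $a+d<h^-$, we get the first three rows.

If (7) fails, the only unit that can be triggered at an onset is $A$ in tone 2 of $P_2$, and this happens exactly when $d\ge m^-$. If no unit is triggered at an onset, we get the next four rows. Otherwise $B$ joins $A$ at the onset of tone 2 exactly when $a+c\ge n^-$, which gives the last two rows. ∎

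## 6 Short delays and the perceptual boundaries

For the comparison with experiments, [2, Section 8] replaces (3) by

$$
0<D\le TD,\qquad TD+D<TR,\qquad c-b\ge\theta. \tag{8}
$$

The argument around (6) still applies. In this section a unit responds to a tone if it is ON at some time in it. The functions $m$ and $n$ are given by the same formulas as before.

**Proposition 7 (short delays).** Assume (2), (8) and $b>0$. Up to conjugation there is exactly one periodic state. It is SHORT, and each unit responds to its own tone. The number of cross responses per period is

$$
0\ \text{ if } a+d\le m(D),\qquad 1\ \text{ if } m(D)<a+d\le n^+,\qquad 2\ \text{ if } a+d>n^+ .
$$

*Proof.* Measure $t$ from the onset of the own tone of $X$. By (8) and Lemma 1(1), throughout this tone

$$
u_X=1,\qquad u_Y=H\big(a+d-bs_X(t-D)\big).
$$

In particular $s_X(t-D)=1$ on $[D,TD+D]$. Since $a-b<\theta$, Lemma 1(2) turns both units OFF just after the tone, and they stay OFF in the gap.

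If $a+d\ge\theta+b$, both units are ON throughout every tone. This agrees with the claim because $\theta+b>n^+$.

Otherwise $Y$ is OFF on $[D,TD]$. On $[0,D)$ its threshold $h(t)=\theta+bs_X(t-D)$ decreases strictly. Thus $Y$ responds exactly when $a+d>h(D-)$, and its response then ends at time $D$.

If $X$ makes a cross response, that response also ends $D$ after the onset of its tone, so $h(D-)=\theta+be^{-(TR-D)/\tau_i}=n^+$. If $X$ makes none, then $h(D-)=m(D)$. We obtain (6) with a strict inequality and with $m(D)$ in place of $m^+$. Its solutions are those stated. Each solution fixes $h$, and hence $u$, and this $u$ obeys Definition 2.1 by Lemma 1, as in Lemma 2. ∎

The pitch difference $df$ enters [2] through $d=c(1-df^{1/\mu})$, with $\mu$ a positive integer. The two transitions therefore lie on the curves

$$
df=\Big(\frac{a+c-n^+}{c}\Big)^{\mu},\qquad df=\Big(\frac{a+c-m(D)}{c}\Big)^{\mu}.
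$$

These are the two perceptual boundaries of [2, Section 8.1]. On the curves themselves the additional response has zero duration. It is counted in [2] but not here.

## 7 Discussion

### 7.1 Comparison with the original proof

The proof of Theorem 4 rests only on Lemmas 1–3. Three changes account for its brevity.

First, formula (5) describes every tone of a periodic SHORT state. It replaces the phase plane analysis and the separate lists of MAIN and CONNECT behaviours within a tone.

Second, the four bits at the ends of the tones satisfy a closed system. The other four entries of the matrix form are computed afterwards and are never unknowns.

Third, comparing $c$ with $n^+$ solves this system, and gives the patterns together with their existence conditions. The constraints (Ω1)–(Ω4) no longer need to be derived from the dynamics. They appear only in the final check that our list agrees with the original statement.

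The same computation gives the SHORT CONNECT states. For these, [2] uses eleven constraints, a computer enumeration and nine individual analyses.

### 7.2 Scope

Like the theorems they reprove, our results concern the singular limit with Heaviside gain. We make no claim about persistence or stability for $\tau>0$. The LONG states of [2], whose activity continues into the gaps, lie outside these theorems and are not treated here.

## References

1. L. P. A. S. van Noorden. *Temporal coherence in the perception of tone sequences.* PhD thesis, Eindhoven University of Technology, 1975.
2. A. Ferrario, J. Rankin. Auditory streaming emerges from fast excitation and slow delayed inhibition. *J. Math. Neurosci.* 11 (2021), 8. arXiv:2006.14537.
3. H. R. Wilson, J. D. Cowan. Excitatory and inhibitory interactions in localized populations of model neurons. *Biophys. J.* 12 (1972), 1–24.
4. A. Ferrario, J. Rankin. Cascades of periodic solutions in a neural circuit with delays and slow-fast dynamics. *Front. Appl. Math. Stat.* 7 (2021).
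5. A. Alawfi, F. Darki, J. Sieber. Predicting perceptual boundaries in auditory streaming using delay differential equations. arXiv:2507.14157, 2025.
6. J. Rubin, D. Terman. Geometric analysis of population rhythms in synaptically coupled neuronal networks. *Neural Comput.* 12 (2000), 597–645.
7. H. Ryu, S. A. Campbell. Geometric analysis of synchronization in neuronal networks with global inhibition and coupling delays. arXiv:1712.08547, 2017.
8. D. Terman, S. Ahn, X. Wang, W. Just. Reducing neuronal networks to discrete dynamics. *Physica D* 237 (2008), 324–338.
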